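\documentclass[12pt, reqno]{amsart}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\BR}{{\mathbb R}}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\CE}{{\mathcal E}}
\newcommand{\CS}{{\mathcal S}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\renewcommand{\labelenumi}{\theenumi.}

\begin{document}

\title[The diffusion limit for greedy primal-dual routing]
{A Short Proof, with a Correction, of the Diffusion Limit for
Greedy Primal-Dual Routing of Electric Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yudovina and Michailidis proposed routing electric vehicles to charging stations by the greedy primal-dual algorithm, and stated a many-server diffusion limit for the routed flows. Their hypotheses are a functional central limit theorem for the arrivals, unique primal and dual solutions of the underlying linear program, and virtual queues that start near equilibrium. They also asserted that, for Poisson arrivals, the last condition holds in steady state. We derive both assertions, under the same hypotheses, from one deterministic inequality and without fluid limits. The formula originally given for the limit is false under these hypotheses, and we correct it. The original formula is shown to hold, up to a staffing drift, when the primal solution is unique, all stations are fully loaded, and the virtual queues start near the equilibrium given by a strictly complementary dual solution.
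\end{abstract}

\maketitle

\section{Introduction and model}

Recharging an electric vehicle (EV) is slow, so a network of charging stations needs a way to steer drivers away from congested sites. Yudovina and Michailidis \cite{YM} proposed doing this with Stolyar's Greedy Primal-Dual (GPD) algorithm \cite{GPD}. Each station posts a price proportional to a virtual queue, and each driver takes the cheapest offer. Their main result \cite[Theorem 1]{YM} makes two assertions about large networks. If the virtual queues start near equilibrium, then the fluctuations of the routed flows converge to a linear image of the Brownian motion that drives the arrivals. If the arrivals are Poisson, then the virtual queues are near equilibrium in steady state.

The only argument we know for this result is the sketch in \cite{YM}. It follows Stolyar and Tezcan \cite{ST}, using two families of local fluid limits for the first assertion and a further fluid limit for the second, and it refers to \cite{ST, MS} for details.

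We give a complete proof from a single inequality (Lemma~\ref{lm: drift}). It says that if the virtual queues are far from equilibrium at the \emph{end} of a time interval with nearly average arrivals, then they were farther away at its start. The first assertion follows by induction over intervals and the inversion of a matrix. The second follows by taking an expectation. We quote two textbook results: strict complementarity for linear programs, and Foster's criterion. The latter serves only to show that there is a unique steady state, which the statement in \cite{YM} takes as given.

One correction is unavoidable. \emph{The linear map printed in \cite{YM} does not in general give the limit under the hypotheses made there}; Section~\ref{sec: comparison} has a two-station counterexample. Theorem~\ref{thm: main} keeps those hypotheses and identifies the true limit. Theorem~\ref{thm: critical} shows that the printed map belongs to the case in which all stations are fully loaded.

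The ingredients of the proof have precedents. The closest is the work of Huang and Neely \cite{HN}. In slotted time, with finite-state Markov input, they show that backlogs drift in conditional expectation towards the unique maximizer of a polyhedral dual function. The underlying computation is the classical one for subgradient methods at a sharp optimum \cite{Polyak}. Sample-path drift over a frame appears in Neely \cite{Neely}. Setting the steady-state drift to zero, and using the distance to a subspace as a Lyapunov function, are as in Eryilmaz and Srikant \cite{ES}. Sharifnassab, Tsitsiklis and Golestani \cite{STG} prove state space collapse for Max-Weight with non-Markovian input through a deterministic comparison with fluid solutions. We use none of these results. Our contribution is to put the drift estimate in a pathwise form, anchored at the end of the interval, which needs no independence and serves both assertions.

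The model is that of \cite{YM}. There are vehicle types $i=1,\dotsc,I$ and charger pools $j=1,\dotsc,J$. A vehicle of type $i$ sent to pool $j$ incurs a cost $c_i(j)$ and has mean charging time $1/\mu_{ij}$. An \emph{activity} is a pair $(ij)$ with $c_i(j)<\infty$ and $\mu_{ij}>0$, and only such pairs appear in sums and minima. The Euclidean norm is written $\abs{\cdot}$.

\subsection{Modeling assumptions}
Systems are indexed by $r\to\infty$. In system $r$, pool $j$ has
\[
N^r_j = rN_j+\sqrt r\, n^r_j
\]
chargers, where $N_j>0$ and $n^r_j\to n_j\in\BR$. The number of requests of type $i$ in $(0,t]$ is $A^r_i(t)$, and their nominal rate is $r\lambda_i$, where $\lambda_i>0$. Paths are right-continuous. The symbol $\implies$ denotes weak convergence of processes, uniformly on compact time intervals.

\begin{assumption}\label{ass: FCLT}
The processes $W^r_i(t)=r^{-1/2}(A^r_i(t)-r\lambda_i t)$ satisfy $W^r\implies W$, where $W$ is a driftless Brownian motion in $\BR^I$.
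\end{assumption}

The algorithm has a parameter $\beta^r>0$, and we assume throughout that $\beta^r\sqrt r\to0$. The additional condition $r\beta^r\to\infty$ of \cite{YM} will not be needed. Neither will any assumption on the actual charging times, which the algorithm does not observe.

Section~\ref{sec: policy} recalls the linear program and the algorithm. Section~\ref{sec: limit} states the main theorem and compares it with the original. Section~\ref{sec: critical} treats full load, and Section~\ref{sec: discussion} contains closing remarks. The two theorems are proved in the appendices.

\section{Scheduling policy and optimal prices}\label{sec: policy}

Socially optimal routing rates solve the linear program
\begin{equation}\label{LP}
\begin{aligned}
&\text{minimize} && \sum_{i,j}\lambda_{ij}c_i(j) \quad\text{over } \lambda_{ij}\ge0\\
&\text{s.t.} && \sum_j\lambda_{ij}=\lambda_i \ \ \forall i,
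\qquad \sum_i\frac{\lambda_{ij}}{\mu_{ij}}\le N_j \ \ \forall j.
\end{aligned}
\end{equation}
Let $\lambda^*$ be an optimal solution, with spare capacities $\sigma_j=N_j-\sum_i\lambda^*_{ij}/\mu_{ij}$. The sets of \emph{basic activities} and of \emph{saturated pools} are
\[
\CE=\{(ij):\lambda^*_{ij}>0\},\qquad \CS=\{j:\sigma_j=0\}.
\]
Every vehicle type has a basic activity, because $\lambda_i>0$. Define the prices $p_{ij}(q)=c_i(j)+q_j/\mu_{ij}$. By complementary slackness, a vector $q\ge0$ of multipliers for the capacity constraints is dual optimal if and only if
\begin{equation}\label{CS}
q_j=0 \ \text{ for } j\notin\CS,
\qquad p_{ij}(q)=\min_k p_{ik}(q) \ \text{ for } (ij)\in\CE.
\end{equation}

\medskip\noindent{\bf GPD Algorithm} (in system $r$):
\begin{enumerate}
\item Pool $j$ keeps a virtual queue $Q^r_j\ge0$, which drains at rate $N^r_j$ while it is positive.
\item A request of type $i$ goes to a pool $j$ minimizing $p_{ij}(\beta^rQ^r)$, and adds $1/\mu_{ij}$ to $Q^r_j$.
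\end{enumerate}
Ties may be broken arbitrarily. Simultaneous requests at time $t$ are handled in turn, so each sees a state lying coordinatewise between $Q^r(t-)$ and $Q^r(t)$.

Let $A^r_{ij}(t)$ count the requests of type $i$ sent to pool $j$ in $(0,t]$. Then
\begin{equation}\label{dynamics}
Q^r_j(t)=Q^r_j(0)+\sum_i\frac{A^r_{ij}(t)}{\mu_{ij}}-N^r_jt+Y^r_j(t),
\end{equation}
where $Y^r_j(t)=N^r_j\int_0^t\one\{Q^r_j(u)=0\}\,du$ is the unused draining capacity.

\section{The limiting regime}\label{sec: limit}

We make the same structural assumption as \cite[Assumption 4]{YM}.

\begin{assumption}\label{ass: unique}
The program \eqref{LP} has exactly one optimal solution $\lambda^*$ and exactly one dual optimal vector $q^*$.
\end{assumption}

The Goldman--Tucker theorem \cite{GT} states that a solvable linear program has a primal-dual optimal pair in which, for each nonnegative variable, either that variable or its complementary slack is positive. Thus, whenever $\lambda^*$ is unique, some dual optimal $q$ is \emph{strictly complementary}:
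\begin{equation}\label{SC}
q_j>0 \ \text{ for } j\in\CS,
\qquad p_{ij}(q)>\min_k p_{ik}(q) \ \text{ for } (ij)\notin\CE.
\end{equation}
Under Assumption~\ref{ass: unique} this vector is $q^*$. By continuity, \eqref{SC} then holds on a whole cube $B=\{q:\max_j\abs{q_j-q^*_j}\le\eta\}$ with $\eta>0$. Consider the subspace
\[
L=\Bigl\{x\in\BR^J:\ x_j=0 \text{ for } j\notin\CS,\ \
\frac{x_j}{\mu_{ij}}=\frac{x_k}{\mu_{ik}} \text{ for } (ij),(ik)\in\CE\Bigr\}.
\]
Adding $x\in L$ to $q^*$ keeps the basic prices of each vehicle type equal to one another. So \eqref{CS} and \eqref{SC} show that
\begin{equation}\label{shift}
q^*+x \text{ is dual optimal whenever } x\in L \text{ and } \abs{x}\le\eta.
\end{equation}
In particular, Assumption~\ref{ass: unique} forces $L=\{0\}$.

\subsection{The main result}
Define
\[
\hat q^r(t)=r^{-1/2}\bigl(Q^r(t)-q^*/\beta^r\bigr),\qquad
\hat a^r_{ij}(t)=r^{-1/2}\bigl(A^r_{ij}(t)-r\lambda^*_{ij}t\bigr).
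\]

\begin{theorem}\label{thm: main}
Let Assumption~\ref{ass: unique} hold.

\textup{(i)} If Assumption~\ref{ass: FCLT} holds and $\hat q^r(0)\to0$ in probability, then
\[
\hat q^r\implies0 \qquad\text{and}\qquad
\hat a^r\implies\bigl(H(W(t),nt)\bigr)_{t\ge0},
\]
where $H$ is the linear map defined by \eqref{H} below. The limit of $\hat a^r$ is thus a Brownian motion, with drift $H(0,n)$.

\textup{(ii)} Let the $A^r_i$ be independent Poisson processes of rates $r\lambda_i$, and let ties be broken by a fixed, possibly randomized, rule, so that $Q^r$ is Markov. For all large $r$, it has a unique stationary law. Under these laws $Q^r-q^*/\beta^r$ is tight as $r\to\infty$, and so $\hat q^r\to0$ in probability.
\end{theorem}

For $v\in\BR^I$ and $y\in\BR^J$, the vector $w=H(v,y)$ vanishes off $\CE$ and solves
\begin{equation}\label{H}
\sum_j w_{ij}=v_i \ \ \forall i,\qquad
\sum_i\frac{w_{ij}}{\mu_{ij}}=y_j \ \ \forall j\in\CS.
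\end{equation}
We check that the left-hand sides define a bijection $M:\BR^{\CE}\to\BR^I\times\BR^{\CS}$. If $Mw=0$, then $\lambda^*\pm\epsilon w$ are feasible for small $\epsilon$. Their costs average to the minimum, so both are optimal, and $w=0$. If $(-u,x)$ is orthogonal to the range of $M$, extend $x$ by zero off $\CS$. Then $x_j/\mu_{ij}=u_i$ for all $(ij)\in\CE$, so $x\in L=\{0\}$ and $u=0$.

\subsection{Comparison with the original statement}\label{sec: comparison}
The limit claimed in \cite{YM} is $\tilde H(W,0)$, where $w=\tilde H(v,y)$ vanishes off $\CE$ and solves
\begin{equation}\label{Htilde}
\begin{gathered}
\sum_j w_{ij}=v_i \ \ \forall i,\qquad
\sum_i\frac{w_{ij}}{\mu_{ij}}-x_j=y_j \ \ \forall j,\\
\frac{x_j}{\mu_{ij}}=\frac{x_k}{\mu_{ik}} \ \ \forall (ij),(ik)\in\CE
\end{gathered}
\end{equation}
for some $x\in\BR^J$. (We have repaired two misprints: a missing factor $r$ in the centering of $A^r_{ij}$, and a missing service rate in \cite[(4)]{YM}.)

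To see that this claim fails, take one vehicle type with Poisson arrivals and $\lambda_1=3/2$. Take two pools with $N^r_j=r$, $\mu_{1j}=1$, $c_1(1)=0$ and $c_1(2)=1$. Then $\lambda^*=(1,1/2)$ and $q^*=(1,0)$ are unique, and $\tilde H(W,0)=(W/2,W/2)$. By Theorem~\ref{thm: main}, however, the limit is $(0,W)$. The cheap pool is fed exactly at capacity, and the other pool absorbs all the fluctuations.

The failure can also be seen without our theorem. In this example \eqref{dynamics} gives $\hat a^r_{11}(t)\le\hat q^r_1(t)-\hat q^r_1(0)$. In steady state the right-hand side tends to zero by the second assertion of \cite[Theorem 1]{YM}, so $\hat a^r_{11}$ cannot converge to $W/2$.

Since limits are unique, Theorem~\ref{thm: main} contains every instance in which the original statement is true.

\section{The case of full load}\label{sec: critical}

The map $\tilde H$ is natural when all pools are saturated and the basic activities form a tree, as under complete resource pooling \cite{ST}, or a forest. Assumption~\ref{ass: unique} excludes this case: the bijection $M$ gives $\abs{\CE}=I+\abs{\CS}$, whereas a forest on $I+J$ vertices has fewer than $I+J$ edges. The same inequality nevertheless handles it.

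\begin{theorem}\label{thm: critical}
Suppose that \eqref{LP} has a unique optimal solution, and that it saturates every pool. Let $q^*$ be any strictly complementary dual optimal vector. Then \eqref{Htilde} has a unique solution $(w,x)$ for each $(v,y)$. If Assumption~\ref{ass: FCLT} holds and $\hat q^r(0)\to0$ in probability, then
\[
\hat a^r\implies\bigl(\tilde H(W(t),nt)\bigr)_{t\ge0}.
\]
\end{theorem}

For $n=0$ this is the limit printed in \cite{YM}. We make no steady-state claim here, since $q^*$ may be any one of a continuum of vectors. Theorem~\ref{thm: critical} is not used in the proof of Theorem~\ref{thm: main}.

\section{Discussion}\label{sec: discussion}

The proof does not require the basic activities to form a forest, or the rates $\mu_{ij}$ to be rational. The tail bound \eqref{tail} behind Theorem~\ref{thm: main}(ii) does not use the Markov property either. It holds for any stationary version of the virtual queues whose arrival counts are integrable. Like the original theorem, our results concern the virtual queues and the routed flows. They do not settle the questions on steady-state waiting probabilities left open in \cite{YM}.

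\appendix

\section{Proof of Theorem~\ref{thm: main}}\label{app: main}

Write $X=Q^r-q^*/\beta^r=\sqrt r\,\hat q^r$. Given $s\le t$, let $\Delta$ denote the increment over $(s,t]$, and put $\ell=r(t-s)$. We measure the departure of arrivals and capacities from their nominal values by
\[
\omega=\omega(s,t)=\sum_i\abs{\Delta A^r_i-\lambda_i\ell}
+\sum_j\abs{(t-s)N^r_j-N_j\ell}.
\]

\begin{lemma}\label{lm: drift}
Under Assumption~\ref{ass: unique} there are constants $C\ge1\ge\delta>0$, depending only on the data of \eqref{LP}, such that for every $r$, every sample path and all $s\le t$,
\begin{align}
\abs{X(t)-X(s)}&\le C(\ell+\omega),\label{speed}\\
\abs{X(t)}-\abs{X(s)}&\le C\omega-\delta\ell
\qquad\text{if } \abs{X(t)}\ge C\ell.\label{drift}
\end{align}
\end{lemma}

We first deduce the theorem, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm: main}\textup{(i)}]
Fix $T,\epsilon>0$, and take $\ell=\epsilon\sqrt r$ and $h=\ell/r$. Let $\bar\omega$ be the supremum of $\omega$ over subintervals of $[0,T]$ of length at most $h$. We have
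\[
r^{-1/2}\omega(s,t)=\sum_i\abs{W^r_i(t)-W^r_i(s)}+(t-s)\sum_j\abs{n^r_j}.
\]
Since $W$ is continuous and $h\to0$, it follows that $\bar\omega/\sqrt r\to0$ in probability. So, with probability tending to one, $C\bar\omega\le\delta\ell$ and $\abs{X(0)}\le\ell$. On this event \eqref{speed} gives $\abs{X(t)}\le3C\ell$ for $t\le h$, and \eqref{drift} gives
\[
\abs{X(t)}\le\max\bigl(C\ell,\ \abs{X(t-h)}\bigr)\qquad\text{for } h\le t\le T.
\]
By induction, $\abs{\hat q^r}\le3C\epsilon$ on $[0,T]$. Hence $\hat q^r\implies0$.

Now $\beta^rQ^r=q^*+\beta^r\sqrt r\,\hat q^r$ stays in the cube $B$ throughout $[0,T]$, with probability tending to one. In that case, by \eqref{SC}, only basic activities are used and $Y^r_j(T)=0$ for $j\in\CS$. Centering $\sum_jA^r_{ij}=A^r_i$ and \eqref{dynamics}, we get
\begin{equation}\label{balance}
\sum_j\hat a^r_{ij}(t)=W^r_i(t),\qquad
\sum_i\frac{\hat a^r_{ij}(t)}{\mu_{ij}}=n^r_jt+\hat q^r_j(t)-\hat q^r_j(0)
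\end{equation}
for all $i$, all $j\in\CS$ and all $t\le T$. That is,
\[
\hat a^r(t)=H\bigl(W^r(t),\ n^rt+\hat q^r(t)-\hat q^r(0)\bigr),
\]
and the convergence of $\hat a^r$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}\textup{(ii)}]
Let $\ell>0$, $h=\ell/r$ and $\omega=\omega(0,h)$. Since $A^r_i(h)$ has mean and variance $\lambda_i\ell$,
\begin{equation}\label{noise}
\BE\omega/\ell\le\ell^{-1/2}\sum_i\sqrt{\lambda_i}+r^{-1/2}\sum_j\abs{n^r_j}.
\end{equation}
Suppose that $X$ is stationary, and put $g(x)=(\abs{x}-C\ell)^+$. Then
\[
g(X(h))-g(X(0))\le C\omega-\delta\ell\,\one\{\abs{X(h)}>C\ell\}.
\]
Indeed, this follows from \eqref{drift} if $\abs{X(h)}>C\ell$, and otherwise the left-hand side is nonpositive. The left-hand side has mean zero: this is clear with $\min(g,k)$ in place of $g$, and \eqref{speed} allows dominated convergence as $k\to\infty$. Therefore
\begin{equation}\label{tail}
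\BP(\abs{X}>C\ell)\le\frac{C\,\BE\omega}{\delta\ell}.
\end{equation}
Letting $r\to\infty$ and then $\ell\to\infty$ in \eqref{noise} and \eqref{tail} proves tightness.

For existence and uniqueness we use Foster's criterion \cite[Theorem 11.3.4]{MT} in the following form. Suppose that a finite function $V\ge0$ of a Markov chain is bounded on a set $D$, and that its expected one-step change is bounded above on $D$ and at most a negative constant off $D$. Suppose also that, for some $m$, the probability of being in one fixed state after $m$ steps is bounded away from zero on $D$. Then the chain has a unique invariant probability law.

Apply this to $X$ at integer times, so that $\ell=r$, with $V(x)=\abs{x}$ and $D=\{V\le(C+\delta)r\}$. The expected change is bounded, by \eqref{speed}. If $X(0)\notin D$, then the inequality in \eqref{drift} holds even when $\abs{X(1)}<Cr$. By \eqref{noise}, the expected change off $D$ is thus at most $-\delta r/2$ for large $r$. Finally, a long enough period without arrivals empties all virtual queues from anywhere in $D$. So this chain has a unique invariant law $\pi$. Started from $\pi$, the law of $X(t)$ is again invariant for the chain, and so equals $\pi$ for every real $t\ge0$.
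\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm: drift}]
Let $m_i(x)=\min\{x_j/\mu_{ij}:(ij)\in\CE\}$, and define
\begin{align*}
\phi(x)&=\sum_jN_jx_j-\sum_i\lambda_im_i(x)\\
&=\sum_{(ij)\in\CE}\lambda^*_{ij}\Bigl(\frac{x_j}{\mu_{ij}}-m_i(x)\Bigr)
+\sum_{j\notin\CS}\sigma_jx_j.
\end{align*}
On the closed cone $K=\{x:x_j\ge0\text{ for }j\notin\CS\}$, every term in the last line is nonnegative, and all of them vanish only if $x\in L$. Since $\phi$ is continuous and positively homogeneous, compactness of the unit sphere gives $\delta\in(0,1]$ with
\begin{equation}\label{sharp}
\phi(x)\ge2\delta\abs{x}\qquad\text{for } x\in K\cap L^\perp.
\end{equation}
This applies to $z=X(t)$, because $L=\{0\}$ and $q^*_j=0$ for $j\notin\CS$.

Below, the constants in $O(\cdot)$ depend only on $\lambda$, $\mu$ and $N$. The total variation of $X$ over the interval is at most
\[
\sum_{i,j}\frac{\Delta A^r_{ij}}{\mu_{ij}}+(t-s)\sum_jN^r_j=O(\ell+\omega).
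\]
For large $C$ this proves \eqref{speed}, and also \eqref{drift} when $\omega\ge\ell$. So let $\omega<\ell$. Then the nonnegative increments $\Delta A^r_{ij}$ and $\Delta Y^r_j$ are $O(\ell)$, and every state visited during the interval is within $O(\ell)$ of $z$.

Suppose that a request of type $i$ finds $X=x$ and chooses pool $j$. For each $(ik)\in\CE$, the routing rule and \eqref{CS} give
\[
p_{ij}(q^*)+\beta^r\frac{x_j}{\mu_{ij}}
\le p_{ik}(q^*)+\beta^r\frac{x_k}{\mu_{ik}}
\le p_{ij}(q^*)+\beta^r\frac{x_k}{\mu_{ik}}.
\]
Thus $x_j/\mu_{ij}\le m_i(x)$. Also, $X_j=-q^*_j/\beta^r\le0$ whenever virtual queue $j$ is empty. Passing from these states to $z$, we obtain
\[
\frac{z_j}{\mu_{ij}}\le m_i(z)+O(\ell)\ \text{ if }\Delta A^r_{ij}>0,
\qquad z_j\le O(\ell)\ \text{ if }\Delta Y^r_j>0.
\]
Substituting these bounds into \eqref{dynamics} yields
\begin{align*}
z\cdot\Delta X
&\le\sum_im_i(z)\,\Delta A^r_i-(t-s)\sum_jN^r_jz_j+O(\ell^2)\\
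&\le-\ell\phi(z)+O(\omega\abs{z}+\ell^2).
\end{align*}
By Cauchy--Schwarz, $z\cdot\Delta X\ge\abs{z}\,(\abs{X(t)}-\abs{X(s)})$. If $\abs{z}\ge C\ell$, we divide by $\abs{z}$ and use \eqref{sharp} to get
\[
\abs{X(t)}-\abs{X(s)}\le-2\delta\ell+O(\omega+\ell/C).
\]
For large $C$ this gives \eqref{drift}.
\end{proof}

\section{Proof of Theorem~\ref{thm: critical}}

The cube $B$, the statements \eqref{shift}, \eqref{speed} and \eqref{sharp}, and the injectivity of $M$ did not depend on uniqueness of the dual, so they remain available. Now $K=\BR^J$, and $L$ may be nontrivial.

\begin{proof}
Solving \eqref{Htilde} means inverting the map $(w,x)\mapsto Mw-(0,x)$ on $\BR^{\CE}\times L$. If $(w,x)$ is in its kernel, then
\[
\abs{x}^2=\sum_{(ij)\in\CE}w_{ij}\frac{x_j}{\mu_{ij}}=\sum_im_i(x)\sum_jw_{ij}=0,
\]
and so $w=0$ as well. If $(-u,x')$ is orthogonal to its range, then $x'_j/\mu_{ij}=u_i$ on $\CE$, so that $x'\in L$; but also $x'\perp L$. Hence $x'=0$ and $u=0$, and the map is a bijection.

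Let $d(x)$ be the distance from $x$ to $L$. We claim that \eqref{drift} holds with $d(X)$ in place of $\abs{X}$, provided $\beta^r\abs{X(t)}\le\eta$. Let $\xi$ be the orthogonal projection of $X(t)$ onto $L$. By \eqref{shift}, $q^*+\beta^r\xi$ is dual optimal. Use it in place of $q^*$ in the proof of Lemma~\ref{lm: drift}, which replaces $X$ by $X-\xi$. That proof needed only dual optimality and the bound \eqref{sharp} at the point $z$, and now $z=X(t)-\xi\in L^\perp$. The constants are unchanged. The claim follows, since $\abs{X(t)-\xi}=d(X(t))$ and $\abs{X(s)-\xi}\ge d(X(s))$.

Fix $T$, and let $\tau=\min(T,\inf\{t:\beta^r\abs{X(t)}>\eta/2\})$. Because $\beta^r\sqrt r\to0$, the initial value of $\beta^rX$ and its largest jump on $[0,T]$ tend to zero in probability. So, with probability tending to one, $\beta^r\abs{X}\le\eta$ on $[0,\tau]$, and then both the claim and \eqref{balance} hold there. Write $\hat q^r=x^r+e^r$, with $x^r\in L$ and $e^r\in L^\perp$. The induction in the proof of Theorem~\ref{thm: main}(i), applied to $d(X)$, gives $\sup_{t\le\tau}\abs{e^r(t)}\to0$ in probability. By \eqref{balance}, for $t\le\tau$ the pair $(\hat a^r(t),x^r(t))$ solves \eqref{Htilde} with
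\begin{equation}\label{data}
v=W^r(t),\qquad y=n^rt+e^r(t)-\hat q^r(0).
\end{equation}
The solution is linear in $(v,y)$, so $\sup_{t\le\tau}\abs{\hat q^r(t)}$ is tight, and $\beta^rX(\tau)\to0$ in probability. On the other hand, right-continuity gives $\beta^r\abs{X(\tau)}\ge\eta/2$ if $\tau<T$. Hence $\BP(\tau=T)\to1$, and \eqref{data} gives the stated limit.
\end{proof}

\end{document}
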